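\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda^{\min}}

\title{The condition number of the dual problem in non-negative\\ super-resolution with $\ell_1$ data fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative point sources blurred by a Gaussian can be located by solving a box-constrained semi-infinite program, the dual of total variation minimisation with an $\ell_1$ data fidelity. Chr\'etien, Thompson and Toader gave a local bound for the effect of noise on the dual variable, assuming a given number of active box constraints and an invertible Jacobian. They left open how the error depends on the number of samples and on the separation. We prove a Lipschitz bound for the distance to the noise-free solution set that needs neither assumption, holds at every noise level, and extends to approximate solutions. Once the box radius $\tau$ is at least twice the smallest radius that admits a certificate, the best Lipschitz constant has the order of $\tau\max_i 1/(a_i\omega_i^2)$. Here $a_i$ is the weight of the $i$-th source and $\omega_i$ is the product of its distances to nearby sources. The upper and lower bounds match for each individual signal. If there are locally more than two samples per source, the implied constants are independent of the number of samples, the number of sources, the kernel width and the separation.
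\end{abstract}

\section{Problem setup}

We wish to recover a measure
\[
x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i>0,
\]
whose support $T=\{t_1,\dots,t_k\}$ lies in the interior of $I=[0,1]$. The data are noisy samples, at locations $s_1,\dots,s_m$, of its convolution with the kernel $\phi(t)=e^{-t^2/\sigma^2}$:
\[
y=\sum_{i=1}^k a_i\Phi(t_i)+w,\qquad \Phi(t)=[\phi(t-s_1),\dots,\phi(t-s_m)]^T .
\]
Convex methods for such problems have been widely studied since \cite{CF}; see \cite{SRR,ETT} for non-negative sources and Gaussian kernels. With an $\ell_1$ data fidelity, the estimate is a solution of
\begin{equation}\label{eq:primal}
\min_{\hat x\ge0}\ \|\hat x\|_{TV}+\tau\Big\|y-\int_I\Phi(t)\,\hat x(dt)\Big\|_1 .
\end{equation}
Write $q_\lambda(t)=\lambda^T\Phi(t)$. The dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\max_{\lambda\in K}\ y^T\lambda,\qquad
K=\{\lambda\in\R^m:\ q_\lambda\le1\text{ on }I,\ \|\lambda\|_\infty\le\tau\}.
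\end{equation}
We denote its solution set by $\Lambda(w)$, and measure the error of a dual vector by
\[
D(\lambda)=\min_{\lambda^*\in\Lambda(0)}\|\lambda-\lambda^*\|_2 .
\]

\subsection{Motivation: stability of the dual solution}

In the dual approach one solves \eqref{eq:dual} and looks for the sources among the maximisers of $q_\lambda$. Chr\'etien, Thompson and Toader \cite{CTT} studied how errors travel through this procedure. Their main result for noisy data \cite[Theorem 8]{CTT} concerns a solution $\lambda^*\in\Lambda(0)$ with $m-k$ entries equal to $\pm\tau$, at which a $2k\times2k$ Jacobian $J^*$ is invertible. It states that
\begin{equation}\label{eq:old}
\|\lambda-\lambda^*\|_2\le\frac{2}{\sigma_{\min}(J^*)}\|w\|_2
\end{equation}
for small $w$ and for a perturbation $\lambda$ that keeps those $m-k$ entries fixed. No estimate of $\sigma_{\min}(J^*)$ is given. The conclusion of \cite{CTT} asks for the correct dependence of the bounds on $m$ and on the separation of the sources.

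A general answer needs a different method. As we show in Section~\ref{sec:discussion}, for fixed samples and fixed $\tau$ the assumption on $\lambda^*$ holds for at most countably many supports. Moreover, the solution can jump under arbitrarily small noise. What remains stable is its distance $D(\lambda)$ to the whole set $\Lambda(0)$.

\subsection{Contributions}

Our bounds are expressed through
\begin{equation}\label{eq:kappa}
\omega_i=\prod_{l\ne i}\min\Big\{1,\frac{|t_i-t_l|}{\sigma}\Big\},\qquad
\kappa=\max_{1\le i\le k}\frac1{a_i\omega_i^2}.
\end{equation}
\begin{itemize}
\item For exact data, $D(\lambda)^2$ is at most a constant times $\tau\kappa$ times the optimality gap, on the entire feasible set (Theorem~\ref{thm:gap}).
\item For noisy data, every $\lambda\in\Lambda(w)$ has $D(\lambda)$ at most a constant times $\tau\kappa\|w\|_2$. For every signal there is a noise direction for which the reverse inequality holds (Theorem~\ref{thm:noise}). This is our main result, and it answers both questions above for the dual variable.
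\item The same tools give bounds on the locations and weights with explicit dependence on the separation (Proposition~\ref{prop:loc} and Corollary~\ref{cor:primal}).
\end{itemize}

\subsection{Comparison with previous work}

\subsubsection{The penalised least squares approach}

With a quadratic fidelity, the dual solution is a projection onto a convex set, so it is unique and Lipschitz in the data. Duval and Peyr\'e \cite{DP} deduce support stability from a non-degeneracy condition. Denoyelle, Duval and Peyr\'e \cite{DDP} treat one cluster of $k$ positive sources of width $\Delta$, for noise of order $\Delta^{2k-1}$. Flinth, de Gournay and Weiss \cite{FGW} control inexact dual solutions for smooth fidelities. The dual objective is strongly concave in all these results, whereas in \eqref{eq:dual} it is linear.

\subsubsection{General error bounds}

Hoffman's bound \cite{Hof} for polyhedra extends to convex sets whose relative interiors meet \cite{BBL}, and square-root error bounds are known for semidefinite programs under strict complementarity \cite{Stu}. The exponents in our theorems are the ones this theory suggests. We also borrow its device of restoring feasibility by mixing with a strictly feasible point. Its constants, however, depend on the instance in an unspecified way. Our contribution is to determine the constant, uniformly as sources collide and as $k$, $m$ and $1/\sigma$ grow. We know of no earlier result of this kind for \eqref{eq:dual}.

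\subsubsection{Stability of the primal solution}

Eftekhari et al.\ \cite{ETT} prove stability for non-negative Gaussian deconvolution. Their explicit bounds assume separated sources with a pair of samples close to each, and grow exponentially with $k$. Bernstein and Fernandez-Granda \cite{BF} treat separated signed sources with two nearby samples each. Clusters are allowed under Rayleigh regularity, a notion due to Donoho \cite{Don}; see \cite{MC,Mor} for positive sources and Fourier data, and \cite{Ben} for positive pulses on a grid. Our assumption on the sources is of this type, and Corollary~\ref{cor:primal} has the same exponent as \cite{MC,Mor}. These works construct certificates as a proof device and do not study the solutions of the noisy dual problem.

\subsubsection{Interpolation and non-negative functions}

To construct certificates we use the comparison theorem for Descartes systems of Smith and Pinkus \cite{Smi,BE}, which reduces irregular samples to equispaced ones. In the equispaced case a Gaussian sum is a Gaussian times a Laurent polynomial in an exponential, a representation that underlies the interpolation theorem of \cite{BBG}. The dependence on the separation comes from a version for clustered nodes of Glaeser's inequality $p'(t)^2\le2p(t)\sup|p''|$ for $p\ge0$ on $\R$ \cite{Gla}. Higher order versions of a different kind are given in \cite{GG}.

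\subsection{Plan of the paper}

Section~\ref{sec:exact} contains the assumptions and the results for exact data. Section~\ref{sec:noise} treats noisy data and discusses the relation to \eqref{eq:old}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Bound on the error of an inexact dual solution -- the noise-free case}\label{sec:exact}

We begin with a summary of the two theorems.

\begin{informal}\textbf{(Conditioning of the dual problem)}
Suppose that there are locally more than two samples per source, and that the box contains a certificate with room to spare. Then every feasible $\lambda$ whose objective value is within $\varepsilon$ of the optimum satisfies
\[
D(\lambda)\lesssim\tau\kappa\|w\|_2+\sqrt{\tau\kappa\varepsilon},
\]
and neither term can be improved for any signal.
\end{informal}

The assumption on the sources and samples is as follows.

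\begin{definition}\label{def:reg}\textbf{(Regular configuration)}
Let $r\ge1$ be an integer and $0<h\le\min\{H,1/r\}$. A configuration is $(r,h,H)$-regular with $n$ layers if the list of samples can be partitioned into $n$ parts, called layers, and the following hold.
\begin{enumerate}
\item Each layer has at least $2k+1$ samples, its consecutive gaps lie in $[h\sigma,H\sigma]$, and it has a sample within $H\sigma$ of every point of $I$.
\item Every half-open interval of length $(2r+1)H\sigma$ contains at most $r$ sources, and $T\subset[h\sigma,1-h\sigma]$.
\end{enumerate}
\end{definition}

Unless stated otherwise, the configuration is regular, and $c,C$ denote positive constants that \emph{depend only on $r,h,H$} and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

Any $m\ge2k+1$ distinct samples and any $k$ interior sources are regular, with $n=1$, $r=k$, and values of $h,H$ that do not depend on the distances between the sources. For large problems the point is that $r$ can stay fixed. For example, take $m$ equispaced samples in $I$ with $n=\lfloor H\sigma(m-1)\rfloor\ge1$ and $\lfloor m/n\rfloor\ge2k+1$. The residue classes of the indices modulo $n$ then satisfy the first condition for any $h\le H/2$. Thus $n\asymp m\sigma$ measures oversampling.

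\begin{definition}\textbf{(Critical radius and margin)}
The critical radius is
\[
\tau_*=\min\{\|\lambda\|_\infty:\ q_\lambda\le1\text{ on }I,\ q_\lambda=1\text{ on }T\},
\]
and $\lmin$ denotes a minimiser. For $\tau>\tau_*$ the margin is $\mu=1-\tau_*/\tau$.
\end{definition}

Lemma~\ref{lem:cert} shows that this set is non-empty and that $\tau_*\asymp1/n$. If $\tau<\tau_*$, no feasible $q_\lambda$ reaches $1$ at all the sources, even for exact data. If $\tau\ge\tau_*$, the noise-free optimal value is $\sum_ia_i$. The optimality gap of $\lambda\in K$ is then
\[
g(\lambda)=\sum_{i=1}^ka_i\big(1-q_\lambda(t_i)\big),
\]
and $\Lambda(0)=\{\lambda\in K:q_\lambda=1\text{ on }T\}$.

\begin{theorem}\label{thm:gap}\textbf{(Dependence of $D(\lambda)$ on the optimality gap)}
Let $\tau>\tau_*$. Every $\lambda\in K$ satisfies
\begin{equation}\label{eq:gap}
D(\lambda)^2\le C\mu^{-3}\tau\sum_{i=1}^k\frac{1-q_\lambda(t_i)}{\omega_i^2}\le C\mu^{-3}\tau\kappa\,g(\lambda).
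\end{equation}
Conversely, for $0<\varepsilon\le c\mu n\tau/\kappa$ there is $\lambda\in K$ with $g(\lambda)\le\varepsilon$ and $D(\lambda)^2\ge c\mu\tau\kappa\varepsilon$.
\end{theorem}

The proof, in Section~\ref{sec:proofgap}, turns $\lambda$ into an exact solution. We mix $\lambda$ with a vector that has slack in the constraints, and then spend the slack on an interpolation that restores the contact at the sources. The mixing weight varies slowly along $I$, so that an error at one source is repaired near that source. This is why neither $k$ nor $\sigma$ appears in the constant.

The location bound in \cite[Theorem 2]{CTT} starts from the distance $\|\lambda-\lambda^*\|_2$, which Theorem~\ref{thm:gap} controls, and from the curvature of $q_{\lambda^*}$. The next result identifies the largest possible curvature.

\begin{proposition}\label{prop:loc}\textbf{(Dependence of $|t-t_i|$ on $\|\lambda-\lambda^*\|_2$)}
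Let $\tau>\tau_*$, $\lambda^*\in\Lambda(0)$ and $\gamma_i=\sigma^2|q_{\lambda^*}''(t_i)|$. Then $\gamma_i\le Cn\tau\omega_i^2$, and some $\lambda^*\in\Lambda(0)$ has $\gamma_i\ge c\mu n\tau\omega_i^2$ for all $i$. If $\gamma_i>0$ and $\|\lambda-\lambda^*\|_2\le c\gamma_i^{3/2}/(n\sqrt\tau)$, then $q_\lambda$ has a local maximiser $t$ with
\[
|t-t_i|\le C\sigma\sqrt n\,\gamma_i^{-1}\|\lambda-\lambda^*\|_2 .
\]
\end{proposition}

In comparison with \cite[Theorem 2]{CTT}, the factor $\sqrt m$ becomes $\sqrt n$, and the admissible radius contains the curvature to the power $3/2$ instead of $2$. The last assertion follows the argument of \cite[Proposition 3.7]{FGW}, with an additional bound on the third derivative.

\section{Bound on $D(\lambda)$ in terms of the noise $w$}\label{sec:noise}

We call $\lambda\in K$ \emph{$\varepsilon$-optimal} if $y^T\lambda$ is within $\varepsilon$ of the maximum in \eqref{eq:dual}.

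\begin{theorem}\label{thm:noise}\textbf{(Dependence of $D(\lambda)$ on the noise $w$)}
Let $\tau>\tau_*$.
\begin{enumerate}
\item[(a)] For all $w\in\R^m$ and $\varepsilon\ge0$, every $\varepsilon$-optimal $\lambda$ satisfies
\begin{equation}\label{eq:noise}
D(\lambda)\le\mathcal C\|w\|_2+\sqrt{\mathcal C\varepsilon},
\end{equation}
where $\mathcal C=C\mu^{-3}\tau\kappa$.
\item[(b)] There is a unit vector $w^0$ such that, for $w=\nu w^0$ and $0<\nu\le c\sqrt n/\kappa$, every $\lambda\in\Lambda(w)$ satisfies
\[
D(\lambda)\ge c\mu\tau\kappa\|w\|_2 .
\]
\end{enumerate}
In particular, for $\tau\ge2\tau_*$,
\begin{equation}\label{eq:cond}
\sup_{w\ne0}\ \sup_{\lambda\in\Lambda(w)}\frac{D(\lambda)}{\|w\|_2}\ \asymp\ \tau\max_i\frac1{a_i\omega_i^2}.
\end{equation}
\end{theorem}

By part (b), \eqref{eq:cond} remains true when $w$ is restricted to any neighbourhood of zero. A local analysis therefore cannot give a constant of smaller order.

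For a given $\tau\ge2\tau_*$, the number of samples does not enter \eqref{eq:cond}. With the choice $\tau=2\tau_*$, the constant has order $\kappa/n$, so oversampling reduces it. As for the separation, suppose that all weights equal $a$ and that the sources form separated groups of $r$ points with spacing $\Delta\sigma$, where $\Delta\le1$. The constant then has order
\[
\frac{\tau}{a\,\Delta^{2r-2}},
\]
however many groups there are.

The certificates constructed in the proof also control the primal solution.

\begin{corollary}\label{cor:primal}\textbf{(Dependence of the locations and weights on $w$)}
Let $\tau>\tau_*$, let $\hat x$ solve \eqref{eq:primal}, and put
\[
\zeta=\frac{\|w\|_1}{\mu n},\qquad
\Delta_i=\min\Big\{h,\min_{l\ne i}\frac{|t_i-t_l|}\sigma\Big\},\qquad
U_i=\{t:|t-t_i|<\sigma\Delta_i/2\}.
\]
Then
\[
|\hat x(U_i)-a_i|\le\frac{C\zeta}{\omega_i^2\Delta_i^2},\qquad
\int_{U_i}(t-t_i)^2\,\hat x(dt)\le\frac{C\sigma^2\zeta}{\omega_i^2}.
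\]
If $\zeta\le ca_i\omega_i^2\Delta_i^2$, then for every $\lambda\in\Lambda(w)$ the function $q_\lambda$ equals $1$ at a point within $C\sigma\omega_i^{-1}\sqrt{\zeta/a_i}$ of $t_i$.
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

The distance $D(\lambda)$ in \eqref{eq:noise} cannot be replaced by the distance to one fixed solution. For $\tau>\tau_*$, Lemma~\ref{lem:cert} gives a solution $\lambda^0\in\Lambda(0)$ with $v=\lambda^0-\lmin\ne0$. Let $\nu>0$ and $\lambda^\pm\in\Lambda(\pm\nu v)$. The objective is
\begin{equation}\label{eq:obj}
y^T\lambda=\sum_ia_i-g(\lambda)+w^T\lambda,
\end{equation}
with $g\ge0$ on $K$. Hence $v^T\lambda^+\ge v^T\lambda^0$ and $v^T\lambda^-\le v^T\lmin$. It follows that $\|\lambda^+-\lambda^-\|_2\ge\|v\|_2$, however small $\nu$ is.

We next examine the assumption on the active box constraints.

\begin{proposition}\label{prop:rare}\textbf{(Number of free entries)}
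Fix arbitrary distinct samples, $\tau>0$, $k$, and an integer $f<2k$. Consider the supports $T\subset(0,1)$ of size $k$ for which some $\lambda\in K$ has $q_\lambda=1$ on $T$ and at most $f$ entries with $|\lambda_j|<\tau$. These supports form a Lebesgue null set in $\R^k$, which is at most countable if $f\le k$.
\end{proposition}

The bound \eqref{eq:old} assumes the case $f=k$.\footnote{Its proof also uses the inequality $|q''(t^*)|\ge2(1+4m\tau/\sigma^2)$, the reverse of the one in its statement, while $|q_\lambda''|\le2m\tau/\sigma^2$ throughout the box. Our proofs use no result from \cite{CTT}.} Taking $f=m$ and letting $\tau$ run through the integers shows that almost no support has a certificate when $m<2k$. So the requirement of $2k+1$ samples is within one of what is necessary.

Theorem~\ref{thm:noise} omits $\tau=\tau_*$ and $m\le2k$. In these cases the upper bound survives, with an unspecified constant, under the assumptions that \cite{CTT} places on the certificate alone.

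\begin{proposition}\label{prop:edge}\textbf{(Remaining cases)}
Take arbitrary samples, interior sources and $\tau>0$. Suppose that for some $\lambda^0\in K$ the set $\{t\in I:q_{\lambda^0}(t)=1\}$ equals $T$, and $q_{\lambda^0}''\ne0$ on $T$. Then \eqref{eq:noise} holds with a finite $\mathcal C$ independent of $w$ and $\varepsilon$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We rescale so that $\phi(t)=e^{-t^2}$ and $I=[0,1/\sigma]$. Put $L=n\tau$ and
\[
\|F\|_J=\max_{0\le l\le2r+2}\ \sup_J|F^{(l)}|,\qquad
\Omega(t)=\prod_{i=1}^k\min\{1,|t-t_i|\}^2 .
\]
A function \emph{vanishes doubly} on a set if it and its derivative vanish there. Divided differences, with repeated nodes allowed, are written $F[\xi_0,\dots,\xi_l]$. They are bounded by the supremum of $|F^{(l)}|$ on the convex hull of the nodes.

Split $T$ into \emph{clusters} at all gaps larger than $h$. A cluster $G$ has at most $r$ points, since $rh<(2r+1)H$. Choose $z_G\in G$ and let
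\[
J_G=[\min G-h/2,\ \max G+h/2],\qquad \pi_G(t)=\prod_{t_i\in G}(t-t_i).
\]
The intervals $J_G$ are disjoint, have length at most $rh\le1$, and stay at distance at least $h/2$ from $\R\setminus I$. An interval of length $2$ contains at most $C$ sources. Therefore $\Omega\asymp\pi_G^2$ on $J_G$, $\omega_i\asymp|\pi_G'(t_i)|$ for $t_i\in G$, and $\Omega\ge c$ outside $\bigcup_GJ_G$. The remainder formula of Hermite interpolation gives
\begin{equation}\label{eq:divide}
|F|\le C\|F\|_{J_G}\,\Omega\ \text{ on }J_G\qquad\text{if $F$ vanishes doubly on }G .
\end{equation}
Each layer is $h$-separated, so summing Gaussian tails gives, for any $z\in\R$ and $b\in\R^m$,
\begin{equation}\label{eq:sums}
\|q_b\|_{[z-1,z+1]}\le Cn\max_j|b_j|e^{-|s_j-z|},\qquad
\|q_b\|_\R\le C\sqrt n\,\|b\|_2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap} (Dependence of $D(\lambda)$ on the optimality gap)}\label{sec:proofgap}

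We use four lemmas, which are proved after the main argument. The first is the source of the dependence on the separation.

\begin{lemma}\label{lem:glaeser}\textbf{(Glaeser inequality on a cluster)}
Let $p$ be smooth, with $p\ge0$ on $I$ and $\|p\|_\R\le1$. Let $P$ be the polynomial of degree less than $2|G|$ such that $p-P$ vanishes doubly on the cluster $G$. With $d=\sum_{t_i\in G}\sqrt{p(t_i)}/\omega_i$, we have
\[
\|P\|_{J_G}\le Cd,\qquad p-P\ge-Cd\,\Omega\ \text{ on }J_G .
\]
\end{lemma}

\begin{lemma}\label{lem:interp}\textbf{(Local interpolation)}
For a cluster $G$ and a smooth function $F$ on $J_G$ there is $b\in\R^m$ such that $q_b-F$ vanishes doubly on $G$, $q_b$ vanishes doubly on $T\setminus G$, and
\[
|b_j|\le Cn^{-1}\|F\|_{J_G}\,e^{-2|s_j-z_G|}\quad\text{for all }j .
\]
\end{lemma}

\begin{lemma}\label{lem:cert}\textbf{(A certificate with slack)}
There is $u\in\R^m$ with $\|u\|_\infty\le C/n$ such that $q_u$ vanishes doubly on $T$ and $q_u\ge\Omega$ on $I$. Moreover $\tau_*\asymp1/n$. For $\tau>\tau_*$ there is $\lambda^0\in\Lambda(0)$, different from $\lmin$, with
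\[
\|\lambda^0\|_\infty\le(1-\mu/2)\tau,\qquad 1-q_{\lambda^0}\ge c\mu L\,\Omega\ \text{ on }I .
\]
\end{lemma}

\begin{lemma}\label{lem:slide}\textbf{(Moving one contact point)}
Let $\tau>\tau_*$. There are a unit vector $w^0$ orthogonal to every element of $\Lambda(0)$ and, for $0<s\le c$, vectors $\lambda(s)\in K$ with
\[
g(\lambda(s))\le C\mu\tau n\,s^2/\kappa,\qquad (w^0)^T\lambda(s)\ge c\mu\tau\sqrt n\,s .
\]
\end{lemma}

The converse part of the theorem follows from Lemma~\ref{lem:slide}: choose $s$ so that the bound on $g$ equals $\varepsilon$, and use $D(\lambda)\ge(w^0)^T\lambda$.

For \eqref{eq:gap}, fix $\lambda\in K$ and write $p=1-q_\lambda$ and $p^0=1-q_{\lambda^0}$. Since $L\ge n\tau_*\ge c$, \eqref{eq:sums} gives $\|p\|_\R\le CL$. Put
\[
d_G=\sum_{t_i\in G}\frac{\sqrt{p(t_i)/L}}{\omega_i}.
\]
Lemma~\ref{lem:glaeser}, applied to $p/(CL)$, yields polynomials $P_G$ such that $p-P_G$ vanishes doubly on $G$ and
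\begin{equation}\label{eq:PG}
\|P_G\|_{J_G}\le CLd_G,\qquad p-P_G\ge-CLd_G\,\Omega\ \text{ on }J_G .
\end{equation}

\subsubsection*{Mixing with $\lambda^0$}

Let $\eta=c_1\mu$, where the constant $c_1\in(0,1]$ is chosen below. Define
\[
\Theta(t)=\eta^{-1}\max_Gd_Ge^{-\eta|t-z_G|},\qquad
\theta=\frac{\Theta}{1+\Theta},\qquad \theta_G=\theta(z_G).
\]
We have $\Theta(t)\le e^{\eta|t-z|}\Theta(z)$ for all $t,z$, and the same inequality follows for $\theta$. Using it in both directions, together with $e^{\eta v}-1\le\eta e^v$ for $v\ge0$, we obtain the first two of the following bounds:
\begin{equation}\label{eq:theta}
\theta(t)\le e^{|t-z|}\theta(z),\qquad
|\theta(t)-\theta(z)|\le\eta e^{|t-z|}\theta(z),\qquad
(1-\theta_G)d_G\le\eta\theta_G .
\end{equation}
The third is a restatement of $\Theta(z_G)\ge d_G/\eta$. Now set
\[
\tilde\lambda_j=(1-\theta(s_j))\lambda_j+\theta(s_j)\lambda^0_j,\qquad \tilde p=1-q_{\tilde\lambda}.
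\]
Then
\begin{equation}\label{eq:slack}
|\tilde\lambda_j|\le\tau-\tfrac12\mu\tau\theta(s_j).
\end{equation}
For any $z$ we can write
\begin{equation}\label{eq:freeze}
\tilde p=(1-\theta(z))p+\theta(z)p^0+E_z,\qquad \|E_z\|_{[z-1,z+1]}\le C\eta L\theta(z).
\end{equation}
Indeed, $E_z$ is the Gaussian sum with coefficients $(\theta(s_j)-\theta(z))(\lambda_j-\lambda_j^0)$, and the bound follows from \eqref{eq:sums} and \eqref{eq:theta}.

For each cluster let $F_G=(1-\theta_G)P_G+E_{z_G}$. By \eqref{eq:PG}, \eqref{eq:theta} and \eqref{eq:freeze}, $\|F_G\|_{J_G}\le C\eta L\theta_G$ and
\begin{equation}\label{eq:main}
\tilde p-F_G=(1-\theta_G)(p-P_G)+\theta_Gp^0\ge(c\mu-C\eta)L\theta_G\,\Omega\quad\text{on }J_G .
\end{equation}
The function $\tilde p-F_G$ vanishes doubly on $G$, because the sources are interior minima of $p^0$ with value zero.

\subsubsection*{Restoring the contact points}

Apply Lemma~\ref{lem:interp} to each $F_G$, and let $b$ be the sum of the resulting vectors. Then $F_G-q_b$ vanishes doubly on $G$, for every $G$. The points $z_G$ are $h$-separated, so \eqref{eq:theta} gives
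\begin{equation}\label{eq:b}
|b_j|\le C\eta\tau\sum_G\theta_Ge^{-2|s_j-z_G|}\le C\eta\tau\theta(s_j).
\end{equation}
By \eqref{eq:sums} and \eqref{eq:theta}, it follows that $\|q_b\|_{[z-1,z+1]}\le C\eta L\theta(z)$ for all $z$.

Let $\lambda^*=\tilde\lambda+b$ and $p^*=1-q_{\lambda^*}$. On $J_G$ we have $p^*=(\tilde p-F_G)+(F_G-q_b)$. Thus $p^*$ vanishes on $G$, and by \eqref{eq:main} and \eqref{eq:divide},
\[
p^*\ge(c\mu-C\eta)L\theta_G\,\Omega\quad\text{on }J_G .
\]
At a point $z\in I$ outside all the $J_G$, we use \eqref{eq:freeze} with $p(z)\ge0$ and $\Omega(z)\ge c$ to get
\[
p^*(z)\ge(c\mu-C\eta)L\theta(z).
\]
Finally, \eqref{eq:slack} and \eqref{eq:b} give $|\lambda_j^*|\le\tau-(\mu/2-C\eta)\tau\theta(s_j)$. None of these constants depends on $c_1$. We fix $c_1$ so small that the three brackets are non-negative, and conclude that $\lambda^*\in\Lambda(0)$.

\subsubsection*{Bounding the displacement}

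By construction $|\lambda_j^*-\lambda_j|\le C\tau\Theta(s_j)$. Since $\sum_je^{-2\eta|s_j-z|}\le Cn/\eta$,
\[
\|\lambda^*-\lambda\|_2^2\le\frac{C\tau^2}{\eta^2}\sum_Gd_G^2\sum_je^{-2\eta|s_j-z_G|}
\le\frac{C\tau^2n}{\eta^3}\cdot\frac rL\sum_{i=1}^k\frac{p(t_i)}{\omega_i^2}.
\]
As $L=n\tau$, this is the first inequality in \eqref{eq:gap}. The second follows from $\omega_i^{-2}\le\kappa a_i$. \qed

\subsubsection{Proof of Lemma~\ref{lem:glaeser} (Glaeser inequality on a cluster)}

Place the origin at $z_G$, write $\pi=\pi_G$ and $\ell=|G|$, and fix $t\in J_G$. Let $N(v)=\pi(v)^2(v-t)^2$, and let $R$ be the Hermite interpolant of $p$ at the $2\ell+2$ zeros of $N$. By Newton's formula, $R$ has coefficients bounded by $C$, and $|p-R|\le N$ on $\R$. We have $p\ge0$ on $I$, while outside $I$ we have $p\ge-1$ and $N\ge c$. Hence, for a sufficiently large constant $M$, the polynomial $Q=R+MN$ is non-negative on $\R$.

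It follows that $Q=|S|^2$ on $\R$ for a complex polynomial $S$ of degree $\ell+1$. Since $|S|\le C$ on $[-1,1]$, its coefficients are bounded by $C$. Divide by $\pi$:
\[
S=\pi A+B,\qquad \deg A=1,\quad\deg B<\ell .
\]
The coefficients of $A$ and $B$ are also bounded by $C$. For $t_i\in G$ we have $|B(t_i)|^2=Q(t_i)=p(t_i)$. Lagrange's formula
\[
B(v)=\sum_{t_i\in G}\frac{B(t_i)}{\pi'(t_i)}\,\frac{\pi(v)}{v-t_i}
\]
then shows that the coefficients of $B$ are bounded by $Cd$ as well.

Now $Q=\pi^2|A|^2+X$, where $X=2\pi\operatorname{Re}(A\overline B)+|B|^2$ is a real polynomial of degree at most $2\ell$ with coefficients bounded by $Cd$. Write $X=Y\pi^2+X_1$, with $Y$ constant and $\deg X_1<2\ell$. Both $|Y|$ and the coefficients of $X_1$ are at most $Cd$. The functions $Q-X_1$ and $p-Q$ vanish doubly on $G$, so $X_1=P$. This proves the first claim. For the second, $p(t)=Q(t)$ gives
\[
p(t)-P(t)=\pi(t)^2\big(|A(t)|^2+Y\big)\ge-Cd\,\Omega(t).\tag*{\qed}
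\]

\subsubsection{Gaussian sums with prescribed zeros}

The other three lemmas rest on one construction. Put $\rho=2r/((2r+1)H)$, so that $\rho H<1$. Call a multiset $Z\subset I$ \emph{admissible} if it has at most $2k$ elements and every closed interval of length $v$ contains at most $\rho v+2r+2$ of them. By Definition~\ref{def:reg}, the multiset containing each source twice is admissible. It stays admissible if we delete elements or move two elements within $I$. Write $\Omega_Z(t)=\prod_{\xi\in Z}\min\{1,|t-\xi|\}$.

\begin{lemma}\label{lem:zeros}\textbf{(Localised sums)}
For admissible $Z$ and $z\in I$ there is $b\in\R^m$ such that
\begin{enumerate}
\item[(i)] $|b_j|\le Cn^{-1}e^{-2|s_j-z|}$ for all $j$, and consequently $\|q_b\|_\R\le C$;
\item[(ii)] $q_b(t)$ is the product of $\prod_{\xi\in Z}(t-\xi)$ and a smooth positive function on $\R$;
\item[(iii)] $|q_b(t)|\asymp\Omega_Z(t)$ for $|t-z|\le1$.
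\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one layer, with $n=1$, and then to average over the layers; by (ii) there is no cancellation. Label the layer $s_0<\dots<s_M$, where $M\ge2k$.

\emph{Choice of samples.} Let $Z_-$ and $Z_+$ be the parts of $Z$ in $(-\infty,z)$ and $[z,\infty)$, with sizes $N_-$ and $N_+$, and let $N=N_-+N_+\le M$. Choose $j_0$ with $|s_{j_0}-z|\le H$. Since $s_0\le H$, we have $z\le(j_0+2)H$, and so $N_-\le j_0+2r+4$. In the same way $N_+\le M-j_0+2r+4$. The non-empty range $[N_-,M-N_+]$ therefore contains an index $j_1$ with $|j_1-j_0|\le2r+4$. Move the origin to $s_{j_1}$, and put $\beta_j=s_{j_1+j}$ for $-N_-\le j\le N_+$. Then
\[
|z|\le C,\qquad h|j|\le|\beta_j|\le H|j| .
\]

\emph{Comparison of exponential sums.} Descartes' rule \cite[Part V, Problem 77]{PS} says that a non-zero real exponential sum has at most as many real zeros, counted with multiplicity, as there are sign changes in its coefficients, ordered by exponent. So if a non-zero sum with $N+1$ terms vanishes on $Z$, its coefficients are non-zero and alternate, and it has no further real zeros. For each increasing sequence $\beta$ with $\beta_0=0$, there is thus exactly one sum
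\[
W_\beta(t)=\sum_{j=-N_-}^{N_+}c_je^{2\beta_jt},\qquad c_0=1,
\]
that vanishes on $Z$, and $c_j$ has sign $(-1)^j$.

We claim that $|W_\beta|\le|W_{\beta'}|$ on $\R$ if $|\beta_j|\le|\beta'_j|$ for all $j$. This is the comparison theorem of \cite{Smi,BE}; we recall the proof since our zeros may be multiple. By moving the exponents one at a time, outermost first, and by symmetry, we may assume that the sequences differ at a single index $j>0$. The constant terms cancel in $W_{\beta'}-W_\beta$, so this difference has $N+1$ terms, and it vanishes on $Z$. Its coefficient at $\beta_j'$ has sign $(-1)^j$. By alternation its top coefficient has sign $(-1)^{N_+}$, like that of $W_\beta$. Hence $W_{\beta'}-W_\beta$ and $W_\beta$ have the same zeros, with multiplicities, and the same sign at $+\infty$. They have the same sign everywhere, which proves the claim.

\emph{Equispaced exponents.} For $\beta_j=\alpha j$, with $\alpha\in\{h,H\}$, the sum is
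\begin{equation}\label{eq:prod}
\prod_{\xi\in Z_+}\big(1-e^{2\alpha(t-\xi)}\big)\prod_{\xi\in Z_-}\big(1-e^{2\alpha(\xi-t)}\big)
\end{equation}
divided by its constant term. A contribution to the constant term takes equally many exponentials from the two products, so it is positive. The constant term therefore lies between $1$ and $\prod_{Z_+}(1+e^{-2\alpha\xi})\prod_{Z_-}(1+e^{2\alpha\xi})$, which is at most $C$ by admissibility and $|z|\le C$. The modulus of \eqref{eq:prod} is
\[
e^{2\alpha\Gamma(t)}\prod_{\xi\in Z}\big(1-e^{-2\alpha|t-\xi|}\big),\qquad
\Gamma(t)=\sum_{\xi\in Z_+}(t-\xi)_++\sum_{\xi\in Z_-}(\xi-t)_+ .
\]
By admissibility, the last product is $\asymp\Omega_Z(t)$. Integrating the counting function of $Z$ from $z$ to $t$ gives $0\le\Gamma(t)\le\frac\rho2(t-z)^2+(2r+2)|t-z|$.

Return to the actual samples and let $f(t)=e^{-t^2}W_\beta(t)$. This has the form $\sum_jb_j\phi(t-\beta_j)$. Comparison with $\alpha=h$ and $\alpha=H$, together with $\rho H=2r/(2r+1)<1$ and $|z|\le C$, gives
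\begin{equation}\label{eq:two}
ce^{-t^2}\Omega_Z(t)\le|f(t)|\le Ce^{-ct^2}\Omega_Z(t),\qquad t\in\R .
\end{equation}
After a change of sign if necessary, (ii) and (iii) hold.

\emph{Coefficients.} Ingham's inequality \cite{Ing} states that, for $h$-separated real $\beta_j$,
\[
\sum_j|b_j|^2\le C\int_{-2\pi/h}^{2\pi/h}\Big|\sum_jb_je^{\mathrm i\beta_jv}\Big|^2dv .
\]
The Fourier transform of $\phi$ is bounded below on this interval. By Plancherel's theorem, the $\ell_2$ norm of the coefficients of any $h$-separated Gaussian sum is at most $C$ times its $L^2$ norm. Apply this to
\[
e^{\pm2t}f(t)=\sum_jb_je^{1\pm2\beta_j}\phi(t-\beta_j\mp1),
\]
whose $L^2$ norm is at most $C$ by \eqref{eq:two}. We get $|b_j|\le Ce^{-2|\beta_j|}$, which gives (i).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:interp} (Local interpolation)}

List each point of $G$ twice, as $\xi_1,\dots,\xi_{2\ell}$. For $1\le l\le2\ell$, let $f_l$ be the function given by Lemma~\ref{lem:zeros} for $z=z_G$ and for the multiset made of $\xi_1,\dots,\xi_{l-1}$ and two copies of $T\setminus G$. Consider the matrix with entries $f_l[\xi_1,\dots,\xi_i]$, $1\le i,l\le2\ell$. Its entries are bounded by $C$ and vanish for $i<l$. The $l$-th diagonal entry is the value at $\xi_l$ of the smooth function $f_l(t)/\prod_{i<l}(t-\xi_i)$, which has modulus at least $c$ on $J_G$ by (iii). The matrix has size at most $2r$, so its inverse is bounded by $C$. Hence some combination of the $f_l$, with coefficients at most $C\|F\|_{J_G}$, has the same divided differences as $F$, and so the same values and derivatives on $G$. The bound on $b$ follows from (i). \qed

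\subsubsection{Proof of Lemma~\ref{lem:cert} (A certificate with slack)}

Let $Z$ contain each source twice, and sum the vectors of Lemma~\ref{lem:zeros} over the integers $z\in I$. All the functions in this sum are non-negative. By (i) and (iii), a constant multiple $u$ of the sum has the required properties, say with $\|u\|_\infty\le C_0/n$.

Next apply Lemma~\ref{lem:interp} with $F=1$ to every cluster, and sum to obtain $b$. Then $\|b\|_\infty\le C/n$, $\|1-q_b\|_\R\le C$, and $1-q_b$ vanishes doubly on $T$. By \eqref{eq:divide}, and since $\Omega\ge c$ outside the $J_G$, we have $|1-q_b|\le C\Omega$ on $I$. So $q_{b-Cu}\le1$ on $I$, with equality on $T$, and $\tau_*\le C/n$. In the other direction, $1=q_{\lmin}(t_1)\le Cn\tau_*$ by \eqref{eq:sums}.

Finally, $\lambda^0=\lmin-\frac{\mu L}{2C_0}u$ has the stated properties, because $\|\lmin\|_\infty=(1-\mu)\tau$. \qed

\subsubsection{Proof of Lemma~\ref{lem:slide} (Moving one contact point)}

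Let $i$ attain the maximum in \eqref{eq:kappa}, and let $G$ be the cluster of $t_i$. Write $F[G,G]$ for the divided difference in which each point of $G$ is taken twice. Define $\psi\in\R^m$ by $\psi^T\lambda=q_\lambda[G,G]$. By \eqref{eq:sums}, $\|\psi\|_2\le C\sqrt n$. If $\lambda\in\Lambda(0)$, then $q_\lambda-1$ vanishes doubly on $G$, so $\psi^T\lambda=0$.

For $0<s\le h/2$, let $Z$ contain two copies of $t_i+s$ and two copies of every source other than $t_i$. Let $b$ be given by Lemma~\ref{lem:zeros} with $z=t_i$, so that $\|b\|_\infty\le C_1/n$ and $q_b\ge0$. Then
\[
\lambda(s)=\lmin-\frac{\mu L}{C_1}\,b
\]
belongs to $K$. By (iii),
\[
g(\lambda(s))=\frac{\mu L}{C_1}a_iq_b(t_i)\le C\mu La_i\omega_i^2s^2=C\mu Ls^2/\kappa .
\]
Write
\[
q_b(t)=V(t)\,(t-t_i-s)^2\prod_{t_l\in G,\ l\ne i}(t-t_l)^2 .
\]
We have $V(t_i)\ge c$ by (iii). Also $|V'(t_i)|\le C$, as this is a divided difference of $q_b$ of order $2|G|+1$. Consequently, for $s$ below a constant,
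\[
q_b[G,G]=\frac d{dt}\Big(V(t)(t-t_i-s)^2\Big)\Big|_{t=t_i}=-2sV(t_i)+s^2V'(t_i)\le-cs .
\]
Thus $\psi^T\lambda(s)\ge c\mu Ls$. In particular $\psi\ne0$, and we take $w^0=\psi/\|\psi\|_2$. \qed

\subsection{Proof of Proposition~\ref{prop:loc} (Dependence of $|t-t_i|$ on $\|\lambda-\lambda^*\|_2$)}

Let $p=1-q_{\lambda^*}$, so that $p''(t_i)=\gamma_i$. Note that $\Omega(t)/(t-t_i)^2\to\omega_i^2$ as $t\to t_i$. The upper bound on $\gamma_i$ follows from \eqref{eq:divide}, and the lower bound holds for $\lambda^*=\lambda^0$.

For $|v|\le h$, Taylor's formula gives
\[
0\le p(t_i+v)\le\gamma_iv^2/2+p'''(t_i)v^3/6+CLv^4 .
\]
Since $\gamma_i\le CL$, we may take $v=\pm c\sqrt{\gamma_i/L}$, and we find $|p'''(t_i)|\le C\sqrt{\gamma_iL}$. It follows that $p''\ge3\gamma_i/4$ on $[t_i-\varrho,t_i+\varrho]$, for some $\varrho=c\sqrt{\gamma_i/L}\le h$. By \eqref{eq:sums} and the assumption, $E=\|q_{\lambda-\lambda^*}\|_\R\le C\sqrt n\|\lambda-\lambda^*\|_2\le\gamma_i\varrho/4$. So $q_\lambda''\le-\gamma_i/2$ on that interval and $|q_\lambda'(t_i)|\le E$. Hence $q_\lambda$ has a local maximiser within $2E/\gamma_i\le\varrho/2$ of $t_i$. \qed

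\subsection{Proof of Theorem~\ref{thm:noise} (Dependence of $D(\lambda)$ on the noise $w$)}

(a) Let $\lambda^*\in\Lambda(0)$ be nearest to $\lambda$. Since $y^T\lambda\ge y^T\lambda^*-\varepsilon$, \eqref{eq:obj} gives
\[
g(\lambda)\le w^T(\lambda-\lambda^*)+\varepsilon\le\|w\|_2D(\lambda)+\varepsilon .
\]
By Theorem~\ref{thm:gap}, $D(\lambda)^2\le\mathcal C\|w\|_2D(\lambda)+\mathcal C\varepsilon$, which implies \eqref{eq:noise}.

(b) Take $w^0$ and $\lambda(s)$ from Lemma~\ref{lem:slide}, and let $\lambda\in\Lambda(\nu w^0)$. Since $w^0$ is orthogonal to $\Lambda(0)$ and $\lambda$ is optimal,
\[
\nu D(\lambda)\ge w^T\lambda-g(\lambda)\ge w^T\lambda(s)-g(\lambda(s))
\ge\mu\tau\big(c_2\nu\sqrt n\,s-C_2ns^2/\kappa\big),
\]
where $c_2,C_2$ are the constants of the lemma. The choice $s=c_2\kappa\nu/(2C_2\sqrt n)$ is allowed when $\nu\le c\sqrt n/\kappa$. It makes the right-hand side equal to $c_2^2\mu\tau\kappa\nu^2/(4C_2)$.

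If $\tau\ge2\tau_*$ then $\frac12\le\mu<1$, and \eqref{eq:cond} follows. \qed

\subsection{Proof of Corollary~\ref{cor:primal} (Dependence of the locations and weights on $w$)}

Let $v=\int\Phi\,d(\hat x-x)$. The properties of $\lmin$ give $\|\hat x\|_{TV}-\|x\|_{TV}\ge v^T\lmin\ge-\tau_*\|v\|_1$. Optimality gives $\|\hat x\|_{TV}+\tau(\|v\|_1-\|w\|_1)\le\|x\|_{TV}+\tau\|w\|_1$. Hence $\|v\|_1\le2\|w\|_1/\mu=2n\zeta$, and by Lemma~\ref{lem:cert},
\[
\int\Omega\,d\hat x\le u^Tv\le C\zeta .
\]
Since $\Omega(t)\ge c\omega_i^2(t-t_i)^2$ on $U_i$, the second bound follows.

For the first, let $G$ be the cluster of $t_i$, and consider the Hermite basis polynomial
\[
F(t)=\big(1-2B'(t_i)(t-t_i)\big)B(t)^2,\qquad B(t)=\frac{\pi_G(t)}{\pi_G'(t_i)(t-t_i)} .
\]
As $|B'(t_i)|\le r/\Delta_i$, we have $\|F\|_{J_G}\le C/(\omega_i^2\Delta_i)$ and $|F|\le C\Omega/(\omega_i\Delta_i)^2$ on $J_G\setminus U_i$. In the variable $(t-t_i)/\Delta_i$ the coefficients of $F$ are bounded by $C$, and $F-1$ vanishes doubly at $t_i$. So $|F-1|\le C(t-t_i)^2/\Delta_i^2\le C\Omega/(\omega_i\Delta_i)^2$ on $U_i$.

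Let $b$ be given by Lemma~\ref{lem:interp}. Using \eqref{eq:divide} on every cluster, and $\Omega\ge c$ elsewhere, we get $|q_b-\mathbf 1_{U_i}|\le C\Omega/(\omega_i\Delta_i)^2$ on $I$. Since $\int q_b\,dx=a_i$,
\[
|\hat x(U_i)-a_i|\le\int|\mathbf 1_{U_i}-q_b|\,d\hat x+|b^Tv|\le C\zeta/(\omega_i\Delta_i)^2 .
\]

If $\zeta\le ca_i\omega_i^2\Delta_i^2$, then $\hat x(U_i)\ge a_i/2$, and the second bound gives a point of the support of $\hat x$ within the stated distance. The objective of \eqref{eq:primal} is the maximum of $y^T\lambda+\int(1-q_\lambda)\,d\hat x$ over the compact box $\|\lambda\|_\infty\le\tau$. By the minimax theorem, \eqref{eq:primal} and \eqref{eq:dual} have the same value. So $\int(1-q_\lambda)\,d\hat x=0$ for $\lambda\in\Lambda(w)$, and $q_\lambda=1$ on the support of $\hat x$. \qed

\subsection{Proof of Proposition~\ref{prop:rare} (Number of free entries)}

The function $1-q_\lambda$ is analytic and tends to $1$ at infinity, so its zero at $t_i$ has a finite order $o_i\ge2$. Fix these orders, the set $\mathcal F$ of free indices, and the signs of the other entries. There are countably many choices. Let $\Sigma$ be the set of pairs $(\lambda,T)$ with the chosen data, so that $\lambda$ lies in an affine space of dimension $|\mathcal F|\le f$.

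Near a point of $\Sigma$, the implicit function theorem solves $q_\lambda^{(o_i-1)}(t_i)=0$ for $t_i$ as a smooth function $t_i(\lambda)$. At that point $q_\lambda'(t_i)=0$, so the $k$ equations $q_\lambda(t_i(\lambda))=1$ have Jacobian $[\phi(t_i-s_j)]_{i\le k,\,j\in\mathcal F}$. By Descartes' rule this matrix has rank $\min\{k,|\mathcal F|\}$. Locally on $\Sigma$, the vector $\lambda$ is therefore confined to a manifold of dimension $(|\mathcal F|-k)_+$, and $T$ is a smooth function of $\lambda$. Countably many such neighbourhoods cover $\Sigma$. The dimension is less than $k$ when $f<2k$, and it is zero when $f\le k$. \qed

\subsection{Proof of Proposition~\ref{prop:edge} (Remaining cases)}

In this proof the constants may depend on all the fixed data. Take $r=k$ and $h$ so small that the clusters are single points and $T$ is at distance at least $h$ from the ends of $I$. Lemma~\ref{lem:glaeser} and \eqref{eq:divide} do not involve the samples, so they remain valid.

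Let $\lambda\in K$, $p=1-q_\lambda$ and $d=\sqrt{g(\lambda)}$. Lemma~\ref{lem:glaeser} gives $\|P_G\|_{J_G}\le Cd$ and $p-P_G\ge-Cd\,\Omega$ on $J_G$. In particular $|p(t_i)|+|p'(t_i)|\le Cd$. Hoffman's theorem \cite{Hof} bounds the distance to a non-empty polyhedron by a constant times the violation of its constraints. It yields $\tilde\lambda$ in the box, within $Cd$ of $\lambda$, such that $1-q_{\tilde\lambda}$ vanishes doubly on $T$.

Applying \eqref{eq:divide} to $P_G-q_{\tilde\lambda-\lambda}$ on each $J_G$, and using $p\ge0$ elsewhere, we get $1-q_{\tilde\lambda}\ge-Cd\,\Omega$ on $I$. By assumption $1-q_{\lambda^0}\ge c\Omega$ on $I$. So for a large constant $M$, the vector $(\tilde\lambda+Md\lambda^0)/(1+Md)$ lies in $\Lambda(0)$. Hence $D(\lambda)^2\le Cg(\lambda)$, and the proof of Theorem~\ref{thm:noise}(a) applies. \qed

\section{Conclusion}\label{sec:conclusion}

For $\tau\ge2\tau_*$, the single quantity $\tau\kappa$ governs the sensitivity of the dual problem to both noise and inexact optimisation. It is determined by the weights and by the distances between nearby sources, and it does not involve the size of the problem.

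Some questions are left open. As $\tau$ decreases to $\tau_*$, our upper and lower bounds carry the different factors $\mu^{-3}$ and $\mu$. We have not tracked the dependence of the constants on $r$, $h$ and $H$. The lower bound concerns the worst noise direction, and random noise may have a smaller effect. Finally, Lemma~\ref{lem:zeros} is specific to the Gaussian kernel, and both it and Lemma~\ref{lem:glaeser} are one-dimensional.

\end{document}
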